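# Nonlinear Shared Component Removal Has a Dimension-Free Price for Gaussian and Poincaré Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be audited against an expert view by discarding what its embedding shares strongly with that view and examining the rest. Shared Canonical Component Removal (SCCR) does this for linear dependence, and its authors ask for a nonlinear version that still keeps weakly shared information. We give one at the population level. For a standard Gaussian raw embedding and an arbitrary expert view, we construct a randomized residual, computed from the raw embedding alone, whose correlation with the view is at most $\tau$ under all nonlinear probes. In every subspace at once, its squared error is at most $4/\tau^2$ times the conditional information that the view holds about that subspace. For jointly Gaussian views it reduces to SCCR. With a second construction we determine the exact worst-case loss per nat of mutual information for standard Gaussian embeddings. Linear views attain it, so nonlinear dependence adds nothing to the worst case. For any embedding with Poincaré constant $C_P$, the total loss per nat is $O(C_P/\tau^2)$. This order is optimal for every log-concave law when $\tau\le 1/2$.

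## 1 Introduction

A vessel mask or a list of psychiatric codes records what a clinician considers relevant in a much richer input. When a network trained on the full input predicts better, an auditor wants to see what else it has learned. Tello Ayala, Fahed, Perlis and Doshi-Velez (2026) introduced SCCR for this purpose. It deletes the directions of the raw embedding whose canonical correlation with the expert embedding reaches a threshold $\tau$. Directions that the expert sees only through a weak proxy are kept.

The guarantee of SCCR is linear. In its authors' image experiment, a linear probe recovers the strongly shared factor from the residual with $R^2=.051$, whereas a quadratic probe reaches $.818$. They close by posing the nonlinear problem, which we phrase as follows: *can a residual hide strong sharing from every probe and still keep what is only weakly shared?*

Formally, let $X\in\mathbb R^d$ be the raw embedding and $Z$ the expert view. We seek a residual $R$, computed from $X$ alone, such that no function of $R$ has correlation above $\tau$ with any function of $Z$. Heavy noise achieves this, but it can destroy a fixed fraction of all $d$ directions even when $Z$ carries less than one bit about $X$ (Section 4.1). We show that, for Gaussian and Poincaré embeddings, the necessary loss is controlled by the shared information and not by $d$. All results assume that the joint law of $(X,Z)$ is known. The paper makes three contributions.

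1. **A nonlinear SCCR operator.** For standard Gaussian $X$ and arbitrary $Z$, we apply a canonical threshold to each increment of a diffusion that ends at $X$. The residual meets the threshold against all probes. Each subspace loses at most $4/\tau^2$ times its own conditional information with $Z$ (Theorem 4.1).
2. **The exact price of removal.** For standard Gaussian $X$, we compute the largest possible optimal loss per nat of $I(X;Z)$. It is at most $1/(2\tau^2)$ and is attained by a linear Gaussian view (Theorem 4.3).
3. **Non-Gaussian embeddings.** For every square-integrable $X$, we bound the optimal loss from both sides by a test that uses only Lipschitz features (Theorem 4.4). Under a Poincaré inequality this gives a total loss of at most $187\,C_P\,I(X;Z)/\tau^2$ (Theorem 4.5).

## 2 Related Work

**Concept erasure.** Linear erasers such as LEACE (Belrose et al., 2023) protect against linear probes. Nonlinear erasers such as Obliviator (Akbari et al., 2026) trace the cost of stronger protection empirically. Chowdhury et al. (2025) and Saillenfest (2026) describe optimal erasers for a discrete concept that can be read off the embedding. Simai et al. (2026) give sufficient conditions for perfect erasure when a discrete concept is independent of the remaining latent factor. Our view $Z$ may be continuous, high-dimensional and noisy, and we assume no latent model.

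**Privacy and fair prediction.** For scalar $X$, our optimal loss is, after normalization, the privacy-aware estimation error of Asoodeh, Alajaji and Linder (2016), which is the closest earlier work. Their general upper bound discards the whole input with probability $1-\tau^2/\rho(X,Z)^2$, where $\rho$ is maximal correlation. For vectors this loss is proportional to $d$. They also show that jointly Gaussian pairs are the worst case for scalar filters that add Gaussian noise. Theorem 4.3 concerns all mechanisms and all dimensions, under an information budget.

If $Z$ is available when the residual is formed, one can transport its conditional laws to a common law, as in fair regression (Le Gouic et al., 2020). For standard Gaussian $X$, Talagrand's (1996) inequality bounds that cost by $2I(X;Z)$. When $Z$ is a noisy proxy, this transport cannot be carried out from $X$ alone.

**Sources of the techniques.** Theorem 4.1 uses the Föllmer drift, whose relation to entropy, transport and projections is developed by Lehec (2013). Theorem 4.3 uses a discrete form of Eldan's (2013) stochastic localization. Steering that process away from chosen directions appears in Klartag (2018). The minimax step in Theorem 4.4 is a form of Lipschitz Pietsch domination (Farmer and Johnson, 2009), and of the duality between fast mixing and variance unfolding (Sun et al., 2006). Its distortion estimate is Ball's (1992) Markov type argument. Lipschitz maps also arise as dual objects in the backward martingale transport of Kramkov and Sîrbu (2022).

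## 3 Method

### 3.1 Setting

**Paired views.** Throughout, $\mathbb E|X|^2<\infty$, the view $Z$ takes values in a standard Borel space, and $\tau\in(0,1)$. Logarithms are natural. For a vector, $\operatorname{Var}$ is the trace of the covariance. A residual is *raw-only* if it is a function of $X$ and of randomness independent of the data. The function may depend on the joint law.

**Leakage and loss.** The maximal correlation is
$$
\rho(R,Z)=\sup_{g,h}\operatorname{Corr}(g(R),h(Z)),\qquad\text{equivalently}\qquad 
\rho(R,Z)^2=\sup_h\frac{\operatorname{Var}\mathbb E[h(Z)\mid R]}{\operatorname{Var}h(Z)} .
$$
It is symmetric and does not increase when either argument is processed. The condition $\rho(R,Z)\le\tau$ says that no probe predicts any feature of the view with a coefficient of determination above $\tau^2$. We write $\operatorname{mmse}(X\mid R)=\mathbb E|X-\mathbb E[X\mid R]|^2$ and define
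$$
D_\tau(X,Z)=\inf\{\operatorname{mmse}(X\mid R): R\text{ raw-only},\ \rho(R,Z)\le\tau\}.
$$
For $X\sim\mathcal N(0,I_d)$, deleting $q$ directions has loss $q$. Thus $D_\tau$ is an effective number of deleted directions.

### 3.2 Nonlinear shared canonical component removal

Let $X\sim\mathcal N(0,I_d)$. Any nondegenerate Gaussian embedding takes this form after whitening.

**A path to the embedding.** Draw an independent standard Brownian bridge $(\beta_t)_{0\le t\le1}$ and put $B_t=tX+\beta_t$. Then $B$ is a standard Brownian motion with $B_1=X$.

**Conditional canonical correlations.** For $0<t<1$, define
$$
M_t=(1-t)^{-2}\operatorname{Cov}\big(\mathbb E[X\mid B_t,Z]\,\big|\,B_t\big).
$$
The eigenvalues of $(1-t)M_t$ are the squared canonical correlations, given $B_t$, between the coordinates of $X$ and all functions of $Z$. The view has been averaged out, so $M_t$ depends only on $t$ and $B_t$.

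**Thresholding.** Let $K_t$ be the orthogonal projector onto the eigenvectors of $M_t$ with eigenvalue below
$$
\theta_t=\frac{\tau^2}{1-t\tau^2}.
$$
Draw another independent Brownian motion $\widetilde B$. The residual keeps the weakly shared part of each increment and replaces the rest by noise:
$$
R=\int_0^1K_t\,dB_t+\int_0^1(I_d-K_t)\,d\widetilde B_t .\tag{1}
$$

## 4 Analysis

### 4.1 Pitfalls of Linear Maps and Added Noise

Let $X\sim\mathcal N(0,I_d)$ and
$$
Z=\frac{|X|^2-d}{\sqrt{2d}}+N,
$$
where $N\sim\mathcal N(0,1)$ is independent. Then $I(X;Z)\le\frac12\log2$ and $\rho(X,Z)^2\ge\frac12$. The cross-covariance vanishes, so linear SCCR removes nothing.

Suppose that $R$ is any linear map of $X$ plus independent Gaussian noise. Let $r_i$ be the eigenvalues of $\operatorname{Cov}\mathbb E[X\mid R]$. Then $\operatorname{Var}\mathbb E[Z\mid R]=\sum_i r_i^2/d$, while $\operatorname{Var}Z=2$. Hence $\rho(R,Z)\le\tau$ forces $\sum_i r_i\le\sqrt2\,\tau d$.

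At $\tau=.4$, every such method loses more than $.43\,d$ directions. Theorem 4.3 below gives $D_\tau\le1.09$ in every dimension.

### 4.2 Theoretical Properties

The proofs are in Appendix A. For a subspace $V$, write $P_V$ for its orthogonal projector and
$$
\mathcal I_V=I(P_VX;Z\mid P_{V^\perp}X)\in[0,\infty].
$$

**Theorem 4.1 (Nonlinear SCCR removes strong sharing and keeps weak sharing).** *Let $X\sim\mathcal N(0,I_d)$ and let $Z$ be arbitrary. The residual (1) is raw-only and has law $\mathcal N(0,I_d)$. Moreover:*

*(a) $\rho(R,Z)\le\tau$.*

*(b) For every subspace $V\subseteq\mathbb R^d$,*
$$
\mathbb E|P_V(X-R)|^2\le 4\,\mathcal I_V/\tau^2 .
$$

*(c) If $(X,Z)$ is jointly Gaussian, then $R=KX+(I_d-K)\widetilde B_1$, where $K$ is the population SCCR projector with zero ridge.*

The conditioning in $\mathcal I_V$ is necessary. If $Z=\operatorname{sign}(X_1X_2)$, each coordinate is independent of $Z$, yet no admissible residual keeps both exactly.

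The residual does not depend on $V$, so one residual serves every later prediction task.

**Corollary 4.2 (Dual-branch prediction).** *In the setting of Theorem 4.1, let $Y$ be a square-integrable label with regression function $m(x,z)=\mathbb E[Y\mid X=x,Z=z]$. Suppose that $|m(x,z)-m(x',z)|\le L|P_V(x-x')|$ for all $x,x',z$. Then*
$$
\operatorname{mmse}(Y\mid R,Z)\le\operatorname{mmse}(Y\mid X,Z)+4L^2\,\mathcal I_V/\tau^2 .
$$

Indeed, the predictor $m(R,Z)$ has excess risk $\mathbb E(m(X,Z)-m(R,Z))^2$, to which (b) applies.

We next minimize the total loss. Put
$$
T=-\log(1-\tau^2),\qquad G(\ell)=1-\frac{\tau^2}{1-e^{-\ell}}\quad(\ell\ge T).
$$
The function $G$ is increasing and strictly concave. Therefore $G(\ell)-\ell G'(\ell)$ increases from a negative value to $1-\tau^2$, and it has a unique zero $\ell_*>T$. Define
$$
\kappa(\tau)=\frac{2G(\ell_*)}{\ell_*}=\max_{\tau<s<1}\frac{1-\tau^2/s^2}{-\frac12\log(1-s^2)} .
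$$
Since $-\log(1-s^2)\ge s^2$, we have $\kappa(\tau)\le1/(2\tau^2)$. The choice $s^2=2\tau^2$ shows that $\kappa(\tau)\ge1/(3\tau^2)$ for $\tau\le1/2$, and that $\kappa(\tau)\sim1/(2\tau^2)$ as $\tau\to0$.

**Theorem 4.3 (Linear views are the most expensive).** *Let $X\sim\mathcal N(0,I_d)$ and let $Z$ be any view with $\mathcal I=I(X;Z)<\infty$. Then*
$$
D_\tau(X,Z)\le\kappa(\tau)\,\mathcal I .
$$
*If $2\mathcal I\ge d\ell_*$, then also $D_\tau(X,Z)\le d\,G(2\mathcal I/d)$. Jointly Gaussian views attain the first bound whenever $2\mathcal I/\ell_*\in\{1,\dots,d\}$, and they attain the second throughout its range.*

The residual behind Theorem 4.3 differs from (1), and we do not claim the subspace guarantee for it.

For general $X$, define
$$
\Gamma(\tau)=\sup_u\big\{\operatorname{Var}\mathbb E[u(X)\mid Z]-\tau^2\operatorname{Var}u(X)\big\},
$$
where $u$ ranges over 1-Lipschitz maps from $\mathbb R^d$ to Euclidean spaces of any dimension. This quantity measures how far a Lipschitz feature map can exceed the threshold.

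**Theorem 4.4 (Lipschitz features control the cost of removal).** *For every square-integrable $X$ and every $Z$,*
$$
\tfrac12\,\Gamma(\sqrt2\,\tau)\le D_\tau(X,Z)\le\Gamma(\tau)/\tau^2 .
$$
*For each $\varepsilon>0$, there is a raw-only $R$ with the same law as $X$ such that $\rho(R,Z)\le\tau$ and $\mathbb E|X-R|^2\le\Gamma(\tau)/\tau^2+\varepsilon$. The lower bound also holds for residuals that use $Z$.*

Let $C_P$ be the least constant such that $\operatorname{Var}f(X)\le C_P\,\mathbb E|\nabla f(X)|^2$ for all Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant. Let $C_L$ be the supremum of $\operatorname{Var}f(X)$ over real 1-Lipschitz $f$.

**Theorem 4.5 (A Poincaré inequality suffices).** *Let $X$ be nonconstant. If $C_P<\infty$, then every view satisfies*
$$
D_\tau(X,Z)\le187\,C_P\,I(X;Z)/\tau^2 .
$$
*Whether or not $C_P$ is finite,*
$$
\sup_{Z:\ 0<I(X;Z)<\infty}\frac{D_\tau(X,Z)}{I(X;Z)}\ge\kappa(\tau)\,C_L .
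$$
*For log-concave $X$ and $\tau\le1/2$, this supremum is within universal constant factors of $C_P/\tau^2$.*

Some assumption beyond whitening is needed. The uniform law on the points $\pm\sqrt d\,e_i$ has identity covariance and $C_L\ge d/2$, so its price grows with $d$.

Frozen SCCR is deterministic at inference. Randomization can be removed here as well.

**Proposition 4.6 (Deterministic residuals).** *Suppose that the law of $X$ has no atoms and that $I(X;Z)<\infty$. Let $R\in\mathbb R^d$ be raw-only and square-integrable, with $\rho(R,Z)\le\tau$. For every $\varepsilon>0$, there is a measurable map $r$ with $\rho(r(X),Z)\le\tau$ and*
$$
\mathbb E(X-r(X))(X-r(X))^\top\preceq\mathbb E(X-R)(X-R)^\top+\varepsilon I_d .
$$
*In particular, restricting to deterministic residuals does not change $D_\tau(X,Z)$.*

## 5 Discussion and Conclusion

For Gaussian raw embeddings, selective removal extends to arbitrary dependence. Repeating the linear threshold along a diffusion protects against every probe, and each subspace pays only for its own conditional information. The total loss remains dimension-free under a Poincaré inequality.

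These are population results. We give no sample complexity or running time for estimating $M_t$, and the deterministic maps of Proposition 4.6 need not be smooth. The information bounds say nothing when the relevant information is infinite, although Theorem 4.1(a) and Theorem 4.4 still apply. We leave open whether the subspace guarantee has an analogue for all Poincaré laws.

## A Theory and proofs

### A.1 Standard results used in the proofs

**(F1) Information and estimation** (Guo et al., 2005). Let $\mathbb E|U|^2<\infty$ and $Y_s=\sqrt s\,U+N$, where $N$ is standard Gaussian and independent of $(U,F)$. Then
$$
I(U;Y_s\mid F)=\tfrac12\int_0^s\operatorname{mmse}(U\mid Y_r,F)\,dr .
$$

**(F2) Maximum entropy.** If $\xi\sim\mathcal N(0,I_d)$ and $S=\operatorname{Cov}\mathbb E[\xi\mid Z]$, then
$$
2I(\xi;Z)\ge-\log\det(I_d-S)\ge\operatorname{tr}S .
$$

**(F3) Itô representation.** Let $B$ be a Brownian motion and let $\varphi(B_1)$ be centered and square-integrable. Then
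$$
\mathbb E[\varphi(B_1)\mid B_t]=\int_0^t\langle\gamma_s,dB_s\rangle\quad(0\le t\le1),\qquad
\gamma_s=\frac{\mathbb E[\varphi(B_1)(B_1-B_s)\mid B_s]}{1-s}.
$$

**(F4) Mehler's formula.** Let $\xi,N$ be independent standard Gaussian vectors, and let $Y=\Lambda^{1/2}\xi+(I_d-\Lambda)^{1/2}N$ with $0\preceq\Lambda\preceq I_d$. If $\varphi(\xi)\in L^2$ is orthogonal to the affine functions of $\xi$, then $\mathbb E[\varphi(\xi)\mid Y]$ is orthogonal to the affine functions of $Y$. Its variance is at most $\|\Lambda\|^2\operatorname{Var}\varphi(\xi)$.

**(F5) Kirszbraun's theorem.** A map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.

**(F6) Thinning.** Using an independent coin, release $R$ with probability $p$ and a null symbol otherwise. This multiplies $\rho(R,Z)^2$ by $p$ and raises the loss by at most $(1-p)\operatorname{Var}X$.

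### A.2 Proof of Theorem 4.1

Put
$$
v_t=\frac{\mathbb E[X\mid B_t,Z]-B_t}{1-t}.
$$
Since $\mathbb E[X\mid B_t]=B_t$, we have $\mathbb E[v_t\mid B_t]=0$ and $M_t=\mathbb E[v_tv_t^\top\mid B_t]$.

Given $(X,Z)$, the law of $B_t$ is $\mathcal N(tX,t(1-t)I_d)$. Bayes' formula therefore gives a version of $M_t$ that is Borel in $(t,B_t)$. Hence $K_t$ is bounded and progressively measurable, and (1) is well defined. The residual is a function of $(X,\beta,\widetilde B)$, so it is raw-only.

**Step 1: the law of the residual.** Let $W_t$ be given by (1) with upper limit $t$. Its quadratic variation has density $K_t+(I_d-K_t)=I_d$. By Lévy's characterization, $W$ is a Brownian motion in the filtration of $(B,\widetilde B)$. Thus $R=W_1\sim\mathcal N(0,I_d)$.

**Step 2: the retained part of an expert feature.** Let $h(Z)$ have mean zero and variance one. Put $\varphi(X)=\mathbb E[h(Z)\mid X]$, and let $\gamma_t$ be its integrand in (F3). Since $Z$ and $B$ are independent given $X$,
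$$
\gamma_t=\mathbb E[h(Z)v_t\mid B_t].
$$
The vector $v_t$ is conditionally centered. By Cauchy–Schwarz, every $B_t$-measurable vector $w$ therefore satisfies
$$
\langle w,\gamma_t\rangle^2\le\operatorname{Var}(h(Z)\mid B_t)\;w^\top M_tw .
$$
Taking $w=K_t\gamma_t$ gives $|K_t\gamma_t|^2\le\theta_t\operatorname{Var}(h(Z)\mid B_t)$.

Let $a(t)=\mathbb E\int_0^t|K_s\gamma_s|^2ds$. By (F3),
$$
\mathbb E\operatorname{Var}(h(Z)\mid B_t)=1-\mathbb E\int_0^t|\gamma_s|^2ds\le1-a(t).
$$
Hence $a'\le\theta_t(1-a)$ almost everywhere. This says that $(1-a(t))/(1-t\tau^2)$ is nondecreasing. Since $a(0)=0$, we obtain $a(1)\le\tau^2$.

**Step 3: all probes.** Let $g(R)$ have mean zero and variance one. Applying (F3) to $W$ gives $g(R)=\int_0^1\langle\zeta_t,dW_t\rangle$ with $\mathbb E\int_0^1|\zeta_t|^2dt=1$. The covariation of $B$ and $W$ is $K_t\,dt$. Because $R$ is raw-only,
$$
\mathbb E[h(Z)g(R)]=\mathbb E[\varphi(X)g(R)]=\mathbb E\int_0^1\langle K_t\gamma_t,\zeta_t\rangle\,dt\le\sqrt{a(1)}\le\tau .
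$$
This proves (a).

**Step 4: the loss in a subspace.** We have $X-R=\int_0^1(I_d-K_t)(dB_t-d\widetilde B_t)$. Also $I_d-K_t\preceq M_t/\theta_t\preceq M_t/\tau^2$. It follows that
$$
\mathbb E|P_V(X-R)|^2=2\int_0^1\mathbb E\operatorname{tr}\big(P_V(I_d-K_t)\big)dt\le\frac2{\tau^2}\int_0^1\mathbb E|P_Vv_t|^2dt .\tag{2}
$$

Write $X'=P_VX$, $B'_t=P_VB_t$ and $F=(P_{V^\perp}X,Z)$. Condition additionally on $P_{V^\perp}X$ and apply Jensen's inequality. The bridge component $P_{V^\perp}\beta_t$ is independent of $(X,Z,B'_t)$, so
$$
(1-t)^2\,\mathbb E|P_Vv_t|^2\le\mathbb E\big|\mathbb E[X'\mid B'_t,F]-B'_t\big|^2
=\operatorname{mmse}(X'\mid B'_t)-\operatorname{mmse}(X'\mid B'_t,F).
$$
The variable $B'_t$ is a Gaussian observation of $X'$ with signal-to-noise ratio $s=t/(1-t)$, and $ds=dt/(1-t)^2$. For $t_0<1$, (F1) gives
$$
\tfrac12\int_0^{t_0}\mathbb E|P_Vv_t|^2dt\le I(X';B'_{t_0})-I(X';B'_{t_0}\mid F)=I(B'_{t_0};F)\le I(X';F).
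$$
The last term equals $\mathcal I_V$ because $X'$ is independent of $P_{V^\perp}X$. Letting $t_0\uparrow1$ and using (2) proves (b).

**Step 5: jointly Gaussian views.** Let $S=\operatorname{Cov}\mathbb E[X\mid Z]$. Its eigenvalues are the squared canonical correlations $s_i^2$, and its eigenvectors are the raw canonical directions. Gaussian conditioning gives
$$
\operatorname{Cov}(X\mid B_t,Z)=(1-t)(I_d-S)(I_d-tS)^{-1}.
$$
Subtracting this from $\operatorname{Cov}(X\mid B_t)=(1-t)I_d$ yields $M_t=S(I_d-tS)^{-1}$. Its eigenvalue $s_i^2/(1-ts_i^2)$ is below $\theta_t$ exactly when $s_i<\tau$. Thus $K_t=K$ for all $t$, which proves (c). ∎

### A.3 Proof of Theorem 4.3

Fix $\ell\ge\ell_*$. For $y>0$ and $0\le t\le T$, set
$$
f(y)=\frac1{1-e^{-y}},\qquad y_0(t)=\ell-t,\qquad\omega(t)=-f'(y_0(t))>0 .
$$
Unmarked integrals in this subsection are over $t\in[0,T]$. Since $\log(e^y-1)$ is a primitive of $f$,
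$$
G(\ell)=\exp\Big(-\int f(y_0)\Big),\qquad G'(\ell)=G(\ell)\int\omega,\qquad \ell\int\omega\le1 .\tag{3}
$$
The last inequality restates $\ell\ge\ell_*$.

**Lemma A.1 (A scalar inequality).** *Every positive step function $y$ on $[0,T]$ satisfies*
$$
\exp\Big(-\int f(y)\Big)\le G(\ell)\Big(1+\int\omega\,(y-y_0)\Big).
$$

*Proof.* The function $f$ is convex, and
$$
-f'(y)=f(y)(f(y)-1)=\frac1{4\sinh^2(y/2)}.
$$
For $u\in\mathbb R$, define $y_u(t)$ by $-f'(y_u(t))=e^u\omega(t)$. Then $\partial_uy_u=-\tanh(y_u/2)$, and
$$
\Phi(u):=\int f(y_u)=\frac12\int\big(1+\sqrt{1+4e^u\omega}\,\big)
$$
is convex and increases from $T$ to $\infty$.

Choose $u$ with $\Phi(u)=\int f(y)$. Integrating the tangent inequality $f(y)\ge f(y_u)-e^u\omega\,(y-y_u)$ gives $\int\omega y\ge\int\omega y_u$. It is therefore enough to prove that
$$
\Psi(u):=1+\int\omega\,(y_u-y_0)-e^{\Phi(0)-\Phi(u)}\ge0\quad\text{for all }u .
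$$

We have $\Psi(0)=0$ and
$$
\Psi'(u)=\Phi'(u)\big(e^{\Phi(0)-\Phi(u)}-e^{-u}\big).
$$
Thus $\Psi'$ has the sign of $u+\Phi(0)-\Phi(u)$. This concave function vanishes at $0$. Its derivative there is
$$
1-\int\omega\tanh(y_0/2)\ge1-\ell\int\omega\ge0 .
$$
Hence $\Psi$ is nonincreasing on $(-\infty,0]$. On $[0,\infty)$ it is first nondecreasing and then nonincreasing. Finally, $\Psi(\infty)=1-\int\omega y_0\ge0$ by (3). So $\Psi\ge0$. ∎

**Step 1: an adaptive sequence of linear releases.** Fix $\varepsilon\in(0,1)$. Let $\eta=T/n$, with $n$ so large that $\eta+\eta^2/\varepsilon^2<1$. We construct a history $H_k=(Y_1,\dots,Y_k)$ under which $X$ has conditional law $\mathcal N(a_k,\Sigma_k)$, starting from $a_0=0$ and $\Sigma_0=I_d$. Define
$$
\xi_k=\Sigma_k^{-1/2}(X-a_k),\qquad
S_k=\operatorname{Cov}\big(\mathbb E[\xi_k\mid H_k,Z]\,\big|\,H_k\big),\qquad
\Lambda_k=\eta\big((1-\varepsilon)S_k+\varepsilon I_d\big)^{-1}.
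$$
The matrices $S_k$ and $\Lambda_k$ commute. Since $0\preceq S_k\preceq I_d$,
$$
\Lambda_k\preceq(\eta/\varepsilon)I_d\prec I_d,\qquad 0\preceq\eta I_d-\varepsilon\Lambda_k\preceq\Lambda_kS_k\preceq\eta I_d .\tag{4}
$$
With fresh standard Gaussian noise $N_{k+1}$, release
$$
Y_{k+1}=\Lambda_k^{1/2}\xi_k+(I_d-\Lambda_k)^{1/2}N_{k+1}.
$$
The posterior remains Gaussian, with $\Sigma_{k+1}=\Sigma_k^{1/2}(I_d-\Lambda_k)\Sigma_k^{1/2}$. The final history $H_n$ is raw-only and has loss $\mathbb E\operatorname{tr}\Sigma_n$.

**Step 2: leakage.** Fix $h(Z)\in L^2$ and work conditionally on $H_k$. Let $\nu=\operatorname{Var}(h(Z)\mid H_k)$. Write $\mathbb E[h(Z)\mid X]$ as a constant, plus $\langle b,\xi_k\rangle$, plus a remainder orthogonal to affine functions.

The vector $b$ is the conditional covariance of $h(Z)$ with $\mathbb E[\xi_k\mid H_k,Z]$. Hence $bb^\top\preceq\nu S_k$, and (4) gives $b^\top\Lambda_kb\le\eta\nu$. Applying (F4) to the remainder, we obtain
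$$
\operatorname{Var}\big(\mathbb E[h(Z)\mid H_{k+1}]\,\big|\,H_k\big)\le(\eta+\eta^2/\varepsilon^2)\,\nu .
$$
Iterating the law of total variance yields
$$
\rho(H_n,Z)^2\le1-(1-\eta-\eta^2/\varepsilon^2)^n .
$$
As $n\to\infty$, the right side tends to $1-e^{-T}=\tau^2$. By (F6), for each fixed $\varepsilon$,
$$
D_\tau(X,Z)\le\liminf_{n\to\infty}\mathbb E\operatorname{tr}\Sigma_n .\tag{5}
$$

**Step 3: the information budget.** For each $k<n$, the chain rule gives
$$
\mathcal I=\sum_{j<k}I(Y_{j+1};Z\mid H_j)+I(X;Z\mid H_k).
$$
Given $H_j$, the vector $Y_{j+1}$ is standard Gaussian, and its regression on $Z$ has covariance $\Lambda_jS_j$. Applying (F2) to each term shows that
$$
\mathbb EJ_k\le2\mathcal I,\qquad\text{where}\quad J_k=\sum_{j<k}\operatorname{tr}(\Lambda_jS_j)-\log\det(I_d-S_k).\tag{6}
$$
In particular, $S_k\prec I_d$ almost surely.

**Step 4: reduction to scalars.** Steps 4 and 5 are deterministic until the final expectation. Fix a trajectory and use an orthonormal basis in which its last covariance $\Sigma_n$ is diagonal.

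Let $\Sigma_k=L_kL_k^\top$ be the Cholesky factorization in this basis. The matrix $O_k=\Sigma_k^{-1/2}L_k$ is orthogonal. Denote the diagonal entries of $O_k^\top S_kO_k$ and $O_k^\top\Lambda_kO_k$ by $\sigma_{k,i}$ and $\lambda_{k,i}$.

We have $L_{k+1}=L_kC_k$, where $C_k$ is the Cholesky factor of $I_d-O_k^\top\Lambda_kO_k$. Its diagonal satisfies $(C_k)_{ii}^2\le1-\lambda_{k,i}$. Diagonal entries of triangular matrices multiply, $L_0=I_d$, and $L_n$ is diagonal. Therefore
$$
(\Sigma_n)_{ii}\le e^{-A_i},\qquad A_i=\sum_{k<n}\lambda_{k,i}.\tag{7}
$$

For $t\in[k\eta,(k+1)\eta)$, define
$$
c_i(t)=\sum_{j<k}(\eta-\varepsilon\lambda_{j,i})-\log(1-\sigma_{k,i}).
$$
By (4), $c_i(t)\ge0$. By (4) and Hadamard's determinant inequality, $\sum_ic_i(t)\le J_k$.

**Step 5: charging each direction.** We claim that
$$
e^{-A_i}\le G(\ell)\Big(1+\int\omega\,(c_i-\ell)\Big)+\delta,\tag{8}
$$
where
$$
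\delta=e^{-1/\sqrt\varepsilon}+G'(\ell)\,\delta_1,\qquad\delta_1=\eta+\sqrt\varepsilon-\log(1-\varepsilon).
$$
If $A_i\ge1/\sqrt\varepsilon$, the claim follows from $c_i\ge0$ and (3).

Otherwise, put $y(t)=-\log\big((1-\varepsilon)(1-\sigma_{k,i})\big)$ on $[k\eta,(k+1)\eta)$. Every positive definite matrix $Q$ satisfies $(Q^{-1})_{ii}\ge1/Q_{ii}$. Hence $\lambda_{k,i}\ge\eta f(y(t))$, and so $A_i\ge\int f(y)$. Since $\varepsilon A_i<\sqrt\varepsilon$, we also have $c_i(t)\ge t+y(t)-\delta_1$. Equivalently, $y-y_0\le c_i-\ell+\delta_1$. Lemma A.1 and (3) now give (8).

Sum (8) over $i$, use (7) and $\sum_i c_i(t)\le J_{\lfloor t/\eta\rfloor}$, and take expectations with (6). The result is
$$
\mathbb E\operatorname{tr}\Sigma_n\le d\,G(\ell)+G'(\ell)(2\mathcal I-d\ell)+d\delta .
$$
Let $n\to\infty$ and then $\varepsilon\to0$. By (5), the same bound without $d\delta$ holds for $D_\tau$. The choices $\ell=\ell_*$ and $\ell=2\mathcal I/d$ give the two stated bounds.

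**Step 6: equality.** For $i\le k\le d$, let $Z_i=sX_i+\sqrt{1-s^2}\,N_i$ with independent standard Gaussian $N_i$ and $s^2=1-e^{-\ell}$. Then $2\mathcal I=k\ell$.

Every raw-only $R$ satisfies $\mathbb E[Z_i\mid R]=s\,\mathbb E[X_i\mid R]$. Thus $\rho(R,Z)\le\tau$ forces $\operatorname{Var}\mathbb E[X_i\mid R]\le\tau^2/s^2$, and so $D_\tau\ge k\,G(\ell)$. Take $\ell=\ell_*$ for the first bound and $k=d$ for the second. ∎

### A.4 Proof of Theorem 4.4

Write $\Gamma=\Gamma(\tau)$. Note that $0\le\Gamma\le\operatorname{Var}X$.

**Step 1: a dominating Laplacian.** First suppose that $X$ takes distinct values $x_1,\dots,x_n$ with probabilities $\mu_i>0$. The case $n=1$ is trivial. For $f\in\mathbb R^n$, viewed as a function on these points, define the symmetric matrix $Q$ by
$$
f^\top Qf=\operatorname{Var}\mathbb E[f(X)\mid Z]-\tau^2\operatorname{Var}f(X).
$$
Let $p$ range over probability vectors on pairs $i<j$, and let $A$ range over positive semidefinite matrices of trace one. Consider the payoff
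$$
\Gamma\sum_{i<j}p_{ij}\frac{A_{ii}+A_{jj}-2A_{ij}}{|x_i-x_j|^2}-\operatorname{tr}(QA),
$$
which is affine in each argument.

Every such $A$ is the Gram matrix of a map $u$ on $\{x_i\}$. The maximum over $p$ is $\Gamma\operatorname{Lip}(u)^2-\operatorname{tr}(QA)$. This is nonnegative by (F5) and the definition of $\Gamma$. By the minimax theorem, a single $p$ makes the payoff nonnegative for all $A$.

Put $w_{ij}=w_{ji}=\Gamma p_{ij}/|x_i-x_j|^2$ and
$$
(\Delta f)_i=\mu_i^{-1}\sum_{j\ne i}w_{ij}(f_i-f_j).
$$
The operator $\Delta$ is self-adjoint and nonnegative on $L^2(\mu)$, and
$$
f^\top Qf\le\sum_{i<j}w_{ij}(f_i-f_j)^2=\langle f,\Delta f\rangle_\mu,\qquad
\sum_{i<j}w_{ij}|x_i-x_j|^2=\Gamma .\tag{9}
$$

**Step 2: running the chain.** Start the reversible Markov chain with generator $-\Delta$ at $X$, and let $R$ be its position at time $t=1/(2\tau^2)$. Then $R$ is raw-only and has law $\mu$. For centered $g$, apply (9) to $f=e^{-t\Delta}g$:
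$$
\operatorname{Var}\mathbb E[g(R)\mid Z]\le\big\langle g,(\tau^2+\Delta)e^{-\Delta/\tau^2}g\big\rangle_\mu\le\tau^2\operatorname{Var}g(R).
$$
The last step uses $(1+\lambda)e^{-\lambda}\le1$. Hence $\rho(R,Z)\le\tau$.

Let $x^{(a)}$ denote the coordinate functions. Since $1-e^{-t\lambda}\le t\lambda$,
$$
\mathbb E|X-R|^2=2\sum_{a=1}^d\big\langle x^{(a)},(1-e^{-t\Delta})x^{(a)}\big\rangle_\mu\le2t\,\Gamma=\Gamma/\tau^2 .
$$

**Step 3: general laws.** Choose a finitely valued $\widehat X=q(X)$ with $\|X-\widehat X\|_{L^2}\le\delta$. For 1-Lipschitz $u$, replacing $X$ by $\widehat X$ changes the square root of each variance in the definition of $\Gamma$ by at most $\delta$. Both original variances are at most $\operatorname{Var}X$. The corresponding quantity $\widehat\Gamma$ therefore tends to $\Gamma$ as $\delta\to0$.

Apply Steps 1 and 2 to $\widehat X$ to obtain $\widehat R$. Then draw $R$ from the law of $X$ conditioned on the cell $q^{-1}(\widehat R)$. The pair $(R,\widehat R)$ has the law of $(X,\widehat X)$. Moreover, $\rho(R,Z)\le\tau$ and
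$$
\|X-R\|_{L^2}\le2\delta+\widehat\Gamma^{1/2}/\tau .
$$
Taking $\delta$ small proves the upper bound.

**Step 4: the lower bound.** Let $R$ be any variable with $\rho(R,Z)\le\tau$. Let $U=u(X)$ be centered, with $u$ 1-Lipschitz. Comparing with the estimator $u(\mathbb E[X\mid R])$ shows that $\operatorname{mmse}(U\mid R)\le\operatorname{mmse}(X\mid R)$. Splitting $U$ into $\mathbb E[U\mid R]$ and the estimation error gives
$$
\|\mathbb E[U\mid Z]\|_{L^2}\le\tau\|U\|_{L^2}+\operatorname{mmse}(X\mid R)^{1/2}.
$$
Squaring and taking the supremum over $u$ yields $\Gamma(\sqrt2\,\tau)\le2\operatorname{mmse}(X\mid R)$. ∎

### A.5 Proof of Theorem 4.5

For the upper bound, assume $\mathcal I=I(X;Z)<\infty$. Let $U=u(X)$ be centered, with $u$ 1-Lipschitz. Put
$$
a=\operatorname{Var}\mathbb E[U\mid Z],\qquad b=\operatorname{Var}U .
$$
We may assume $a>0$.

**Step 1: explaining variance requires information.** We show that
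$$
a^2\le4C_P\,b\,\mathcal I .\tag{10}
$$
Let $Y_s=\sqrt s\,U+N$, with independent standard Gaussian $N$. For bounded $g$, the function $F(y)=\mathbb Eg(\sqrt s\,y+N)$ has gradient $\sqrt s\,\mathbb E[g(\sqrt s\,y+N)N]$. By Bessel's inequality,
$$
|\nabla F(y)|^2\le s\operatorname{Var}g(\sqrt s\,y+N).
$$
The Poincaré inequality for $F\circ u$ now gives $\operatorname{Var}\mathbb E[g(Y_s)\mid X]\le sC_P\operatorname{Var}g(Y_s)$. Thus $\rho(X,Y_s)^2\le sC_P$, a known estimate (see Klartag and Ordentlich, 2025).

It follows that $\operatorname{mmse}(U\mid Y_s)\ge b(1-sC_P)$. Also $\operatorname{mmse}(U\mid Y_s,Z)\le b-a$. Two applications of (F1) give
$$
\frac{sb}2-\frac{s^2C_Pb}4\le I(U;Y_s)=I(Z;Y_s)+I(U;Y_s\mid Z)\le\mathcal I+\frac{s(b-a)}2 .
$$
The choice $s=a/(C_Pb)$ proves (10).

**Step 2: a better bound for a weak view.** Suppose that $\rho(X,Z)^2\le1/m$ for an integer $m\ge1$. Let $Z^{(1)},\dots,Z^{(m)}$ be copies of the view that are independent given $X$. Their joint information with $X$ is at most $m\mathcal I$.

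Put $U_j=\mathbb E[U\mid Z^{(j)}]$ and $\overline U=m^{-1}\sum_jU_j$. Then
$$
\mathbb E\langle U,\overline U\rangle=a,\qquad
\mathbb E|\overline U|^2\le\frac am+\mathbb E\big|\mathbb E[U_1\mid X]\big|^2\le\frac{2a}m .
$$
By Cauchy–Schwarz, $\operatorname{Var}\mathbb E[U\mid Z^{(1)},\dots,Z^{(m)}]\ge ma/2$. Applying (10) to the joint view gives $a^2\le16C_Pb\,\mathcal I/m$. Consequently,
$$
a-\frac b{2m}\le4\sqrt{\frac{C_P\mathcal I\,b}{m}}-\frac b{2m}\le8C_P\mathcal I .
$$
This proves that $\Gamma\big((2m)^{-1/2}\big)\le8C_P\mathcal I$.

By Theorem 4.4, there is a raw-only residual with the law of $X$ and squared maximal correlation at most $1/(2m)$. Its mean squared distance from $X$ exceeds $16mC_P\mathcal I$ by at most an arbitrarily small amount.

**Step 3: repeated halving.** Let $n\ge1$ be the least integer with $2^{-n}\le\tau^2$. Starting from $X_0=X$, obtain $X_{j+1}$ from $X_j$ by Step 2 with $m=2^j$, for $j<n$.

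Each $X_j$ has the law of $X$, and so has the same Poincaré constant. It also satisfies $I(X_j;Z)\le\mathcal I$ and $\rho(X_j,Z)^2\le2^{-j}$. The iteration is therefore valid, and $X_n$ is raw-only with $\rho(X_n,Z)\le\tau$. Since $2^{n-1}<\tau^{-2}$, the triangle inequality gives
$$
D_\tau(X,Z)^{1/2}\le\sum_{j<n}4\sqrt{2^jC_P\mathcal I}\le\frac4{1-2^{-1/2}}\cdot\frac{\sqrt{C_P\mathcal I}}\tau .
$$
The square of the numerical factor is less than $187$.

**Step 4: the lower bound.** Let $f$ be real and 1-Lipschitz, with $\nu=\operatorname{Var}f(X)>0$. For $\tau<s<1$, let $Z$ be $f(X)$ plus independent Gaussian noise of variance $\nu(1-s^2)/s^2$. Then
$$
0<I(X;Z)\le-\tfrac12\log(1-s^2),\qquad\operatorname{Var}Z=\nu/s^2 .
$$
If $R$ is raw-only and $\rho(R,Z)\le\tau$, then
$$
\operatorname{Var}\mathbb E[f(X)\mid R]=\operatorname{Var}\mathbb E[Z\mid R]\le\tau^2\nu/s^2 .
$$
Hence $\operatorname{mmse}(X\mid R)\ge\operatorname{mmse}(f(X)\mid R)\ge\nu(1-\tau^2/s^2)$. Optimizing over $s$ and $f$ gives $\kappa(\tau)C_L$.

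Milman (2009) proved that $C_P\le c\,C_L$ for every log-concave law, with a universal constant $c$. Together with $\kappa(\tau)\ge1/(3\tau^2)$, this gives the last assertion. ∎

### A.6 Proof of Proposition 4.6

The argument is an approximate purification in the manner of Dvoretzky, Wald and Wolfowitz (1951).

Replace $R$ by $0$ with a small independent probability. Then round it to finitely many values $y_1,\dots,y_m$, each of positive probability. This changes $R$ arbitrarily little in $L^2$ and, by (F6), makes $\rho(R,Z)<\tau$. Let $\mu$ be the law of $X$ and put $k_j(x)=\mathbb P(R=y_j\mid X=x)$.

Take nested finite partitions of $\mathbb R^d$ that generate the Borel sets. Because $\mu$ has no atoms, each cell $C$ of the $n$th partition splits into $m$ pieces of measures $\int_Ck_j\,d\mu$. Define $r_n=y_j$ on the $j$th piece. Then $r_n(X)$ has the law of $R$, and
$$
\int f\,\big(\mathbf 1\{r_n=y_j\}-k_j\big)\,d\mu\to0\qquad\text{for every }f\in L^1(\mu).\tag{11}
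$$
Indeed, the integral is eventually zero when $f$ is constant on the cells of one partition, and such functions are dense in $L^1(\mu)$.

Since $I(X;Z)<\infty$, almost every conditional law of $X$ given $Z$ has a density with respect to $\mu$. Applying (11) to these densities gives
$$
\mathbb P(r_n(X)=y_j\mid Z)\to\mathbb P(R=y_j\mid Z)
$$
almost surely, and hence in $L^2$. The output law is fixed and finitely supported, so $\rho(r_n(X),Z)\to\rho(R,Z)<\tau$.

Applying (11) to the coordinate functions shows that the error matrices converge as well. Take $r=r_n$ with $n$ large. For the assertion about $D_\tau$, first replace a general residual $R$ by $\mathbb E[X\mid R]$. ∎
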